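# Population-Level Fairness Constraints Reward Polarization in Bandit-based Personalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fairness constraints on a personalized feed can be imposed on every user's distribution over content, or only on the average of these distributions across users. We ask what the weaker requirement is worth to a platform that must learn each user's preferences. For any polytope of population constraints and any larger polytope of individual constraints, we determine the optimal coefficient of $\log T$ in the regret at generic reward vectors. One algorithm attains it while satisfying both sets of constraints exactly at every step. The coefficient can be strictly below the Graves–Lai constant, and can vanish where that constant is positive. The saving comes at the users' expense. If only the population is constrained, and each item shares its group memberships with another item, then every asymptotically optimal algorithm shows each user a single item almost all the time.

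## 1 Introduction

A feed that learns from clicks tends to narrow over time. Celis, Kapoor, Salehi and Vishnoi [5] proposed to prevent this by bounding, from above and below, the probability with which each group of content is displayed. Their bounds apply at every step and after every history of the user.

Bias in deployed systems is usually measured differently. An auditor creates many similar accounts and compares how often each kind of content appears across them [6]. Such an audit sees the display probabilities only after they have been averaged over histories. If preferences are known, the distinction does not affect revenue, since showing every user the best fair distribution is optimal under either requirement. But preferences have to be learned. *How much faster can a platform learn if its constraints are checked only on the population, and what does the fastest algorithm show to an individual?*

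We answer both parts of this question. In the model of [5], the algorithm must confirm for each user that an entire distribution is optimal. Under population constraints, it can assign the user one item and confirm only that this item deserves *some* exposure. Errors in the *amount* of exposure can be offset by other users, even though users share no data. We turn this observation into an exact formula for the optimal logarithmic regret, with a matching algorithm.

We then show that assigning single items is forced. For arbitrary overlapping groups in which no item is alone in its type, any diversity left in individual feeds raises the coefficient of $\log T$ by a proportional amount. An optimal algorithm therefore places users with *identical* preferences in different filter bubbles while passing the audit exactly. For disjoint groups with positive lower bounds there is a simple remedy: any positive per-user floor on each group removes the whole saving.

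## 2 Bandits with Fairness Constraints

There are $k$ items, or *arms*. A user is described by an unknown vector $\mu\in[0,1]^k$. At step $t=1,\dots,T$ the algorithm chooses a distribution $p^t$ in the probability simplex $\Delta$. It displays $a^t\sim p^t$ and observes a Bernoulli reward with mean $\mu_{a^t}$. The algorithm knows $T$, may use private randomness, and runs independently for each user.

Groups $G_1,\dots,G_g\subseteq[k]$ and bounds $\ell_i\le u_i$ define the polytope
$$\mathcal C=\{p\in\Delta:\ \ell_i\le p(G_i)\le u_i\ \text{ for all } i\},\qquad p(G)=\sum_{a\in G}p_a. \tag{1}$$
Theorems 1 and 2 below hold for any polytope $\mathcal C\subseteq\Delta$. We assume that $\mathcal C$ is not a single point. After deleting arms that it forbids, we fix $q\in\mathcal C$ with all coordinates positive.

For $m\in\mathbb R^k_{\ge0}$ let
$$\operatorname{gap}_\mu(m)=\|m\|_1\max_{p\in\mathcal C}\mu^\top p-\mu^\top m ,$$
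which is linear in $m$. With $N=\sum_{t\le T}p^t$, the expected fair regret of [5] is $R_T(\mu)=\operatorname{gap}_\mu(\mathbb E_\mu N)$. An algorithm is *consistent* if $R_T(\mu)=O(T^\varepsilon)$ for every $\mu$ and every $\varepsilon>0$. We write $d(x,y)$ for the Kullback–Leibler divergence between Bernoulli distributions and $V(\cdot)$ for the vertex set of a polytope.

## 3 Our Model

Let $\mathcal D$ be a second polytope with $\mathcal C\subseteq\mathcal D\subseteq\Delta$. An algorithm is **$(\mathcal C,\mathcal D)$-fair** if, for every $t$ and every $\mu\in[0,1]^k$,
$$p^t\in\mathcal D\ \text{ always},\qquad\text{and}\qquad \mathbb E_\mu[p^t]\in\mathcal C .$$
The first condition protects the individual. The second says that every population of users, whatever its mix of preferences, receives fair exposure in expectation at every step. The model of [5] is $\mathcal D=\mathcal C$. An audit with no individual protection is $\mathcal D=\Delta$. The benchmark in the regret is the same for all $\mathcal D$.

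| Individual protection $\mathcal D$ | Optimal coefficient of $\log T$ | Minimax regret |
|---|---|---|
| None | $\frac1g\sum_i c_i$ | $\Theta(\sqrt{hT})$ |
| No group above $1/s$, for $s\in[g]$ | $\frac sg\sum_i c_i$ | $\Theta(\sqrt{shT})$ |
| $\mathcal D=\mathcal C$, as in [5] | $\sum_i c_i$ | $\Theta(\sqrt{ghT})$ |

*Table 1. Our results for $g$ disjoint groups of $h\ge2$ arms with $\ell_i=u_i=1/g$. Here $c_i$ is the Lai–Robbins constant of group $i$.*

## 4 Other Related Work

For $\mathcal D=\mathcal C$, logarithmic regret bounds are given in [5]. Hadiji, Gerchinovitz, Loubes and Stoltz [10] show that the regret can be bounded when the optimum uses every arm, and give a logarithmic lower bound in other cases. The optimal coefficient in that model belongs to the theory of Lai and Robbins [11] and Graves and Lai [9]. Burnetas, Kanavetas and Katehakis [4] obtain optimal coefficients for cost constraints imposed on every sample path. We claim no novelty for $\mathcal D=\mathcal C$.

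Weaker forms of constraint also appear in the literature. Burnetas and Kanavetas [3] obtain regret $o(T)$ under a long-run average cost constraint. Wu et al. [14] treat an in-expectation reward constraint by reducing it to a high-probability one. We know of no earlier determination of the optimal coefficient under exposure constraints in expectation, or of its consequences for individual feeds.

Borgs, Chayes, Ikeokwu and Vitercik [2] limit polarization by tying each user's distribution to the population average, and their filter bubbles come from differing preferences. Ours come from the cost of learning. In this respect Theorem 3 is close in spirit to the result of Baek and Farias [1] that regret-optimal policies divide the burden of exploration unfairly.

Our lower bound builds on changes of measure with $[0,1]$-valued statistics [8]. Our algorithm follows the estimate, verify and recover pattern of [7, 12]. Sampling from a residual distribution is familiar from Bernoulli factories [13]. The new ingredients are the user-specific certificates and a recovery step that keeps the population exactly fair.

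## 5 Algorithmic Results

For $w\in V(\mathcal C)$, let $P_w$ be the set of $\lambda\in[0,1]^k$ for which $w$ maximizes $\lambda^\top p$ over $\mathcal C$. Call $\mu\in(0,1)^k$ **generic** if the following holds for all $w$ and all $U\subseteq[k]$: whenever a point of $P_w$ agrees with $\mu$ on $U$, so does an interior point of $P_w$. This excludes only points on finitely many hyperplanes (Lemma 1). Taking $U=[k]$ shows that a generic $\mu$ has a unique optimal vertex $v$. Let $S$ be the support of $v$.

Let $F(w)$ be the smallest face of $\mathcal D$ containing $w$. For $b\in V(\mathcal D)$ define
$$\Gamma_b=\bigcup_{w:\ b\notin F(w)}P_w,\qquad \Lambda_b=\{\lambda\in\Gamma_b\cap(0,1)^k:\ \lambda_a=\mu_a\text{ for all }a\in S\},$$
$$I_b(m)=\inf_{\lambda\in\Lambda_b}\sum_a m_a\,d(\mu_a,\lambda_a),$$
with $\inf\emptyset=+\infty$. When $\mathcal D=\Delta$, the vertex $b$ is an arm, and $\Gamma_b$ is the set of reward vectors for which some optimal fair distribution never shows $b$. The function $I_b$ is nondecreasing and superadditive, and it ignores the coordinates in $S$.

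Our constant is
$$c(\mu;\mathcal C,\mathcal D)=\inf\ \operatorname{gap}_\mu\Big(\sum_b m^b\Big), \tag{2}$$
where the infimum is over probability vectors $\alpha$ on $V(\mathcal D)$ and vectors $m^b\in\operatorname{cone}(\mathcal D)$ such that
$$\sum_b\alpha_b\,b=v,\qquad \sum_b m^b\in\operatorname{cone}(\mathcal C),\qquad I_b(m^b)\ge\alpha_b\ \text{ for all }b .$$
One should think of $\alpha_b$ as the fraction of users assigned the feed $b$, and of $m^b\log T$ as their contribution to the exploration. For $\mathcal D=\mathcal C$, the vector $\alpha$ is concentrated on $v$ and (2) is the Graves–Lai program.

**Theorem 1.** *Every consistent $(\mathcal C,\mathcal D)$-fair algorithm satisfies, at every generic $\mu$,*
$$\liminf_{T\to\infty}\frac{R_T(\mu)}{\log T}\ge c(\mu;\mathcal C,\mathcal D).$$
*This remains true if we require only that $N/T\in\mathcal D$ always and that $\mathbb E_\lambda N/T\in\mathcal C$ for all $\lambda$.*

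**Theorem 2.** *Algorithm 1 is $(\mathcal C,\mathcal D)$-fair for every $T$. It has $R_T(\mu)=O(\log^3T)$ at every $\mu$, and $R_T(\mu)/\log T\to c(\mu;\mathcal C,\mathcal D)$ at every generic $\mu$.*

So averaging the constraints over *time* does not change the coefficient, whereas averaging them over *users* can. For example, take two arms with $\mathcal C=\{p_1\ge\ell\}$ and $\mathcal D=\{p_1\ge\ell'\}$, where $0<\ell<1$, and let $1>\mu_1>\mu_2>0$. If $\ell'=\ell$, then (2) is the Lai–Robbins constant $(\mu_1-\mu_2)/d(\mu_2,\mu_1)$. For every $\ell'<\ell$ we have $\Gamma_{(1,0)}=\emptyset$, and the regret is $o(\log T)$.

We next describe what an individual sees. Let
$$\operatorname{Div}_T(\mu)=1-\mathbb E_\mu\|N/T\|_2^2 .$$
Up to $O(T^{-1/2})$, this is the probability that two random positions in one user's feed hold different items. Call two distinct arms *twins* if they belong to exactly the same groups.

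**Theorem 3.** *Let $\mathcal C$ be given by (1), let $\mu$ be generic, and suppose that every arm in $S$ has a twin. There is $\theta>0$, depending only on $\mu$ and $\mathcal C$, such that every consistent $(\mathcal C,\Delta)$-fair algorithm satisfies*
$$\frac{R_T(\mu)}{\log T}\ \ge\ c(\mu;\mathcal C,\Delta)+\theta\operatorname{Div}_T(\mu)-o(1).$$

Hence every algorithm that attains $c(\mu;\mathcal C,\Delta)$ has $\max_aN_a/T\to1$ in probability. In contrast, a consistent algorithm in the model of [5] has $N/T\to v$, by Lemma 1(a). Applying Theorem 3 to Algorithm 1 with $\mathcal D=\mathcal C$ gives
$$c(\mu;\mathcal C,\mathcal C)\ \ge\ c(\mu;\mathcal C,\Delta)+\theta\,(1-\|v\|_2^2).$$
The saving is therefore strict whenever $v$ is not a single arm. The hypothesis on twins cannot simply be dropped, since both constants are zero when $v$ has full support.

For disjoint groups the constants are explicit. Let $a_i$ be the best arm of $G_i$, and put
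$$c_i=\sum_{a\in G_i\setminus\{a_i\}}\frac{\mu_{a_i}-\mu_a}{d(\mu_a,\mu_{a_i})},\qquad \mathcal D_s=\{p\in\Delta:\ p(G_i)\le 1/s\text{ for all }i\}.$$

**Theorem 4.** *Suppose that the groups partition $[k]$ and that all $\ell_i>0$. Let $\mu$ be generic and $s\in[g]$.*

*(a) If every $p\in\mathcal D$ gives every group positive mass, then $c(\mu;\mathcal C,\mathcal D)=\sum_ic_i$.*

*(b) If $s=1$ or $\max_iu_i<1/s$, then $c(\mu;\mathcal C,\mathcal D_s)=s\sum_iv(G_i)\,c_i$.*

*(c) If $\ell_i=u_i=1/g$ and $|G_i|=h\ge2$ for all $i$, then for every $T\ge sh$ the minimax regret of $(\mathcal C,\mathcal D_s)$-fair algorithms is $\Theta(\sqrt{shT})$, with universal constants.*

**Plans and tests.** We now describe the algorithm for $T\ge3$; for smaller $T$ it plays $q$. Set
$$\tau=\log T,\quad \delta=\tau^{-1/8},\quad K=\tau^{1/16},\quad L=\lceil K\tau\rceil,\quad M=\lceil\tau\rceil ,$$
and let $d_\delta(x,y)=\min\{d(x',y):x'\in[0,1],\ |x'-x|\le\delta\}$.

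Given an estimate $\hat\mu$ and a vertex $\hat v$ optimal for it, a *plan* consists of a probability vector $\alpha$ on $V(\mathcal D)$ and a distribution $\pi^b\in\mathcal D$ for each $b$ with $\alpha_b>0$. It must satisfy:

- **(P1)** $\sum_b\alpha_bb=\hat v$ and $\bar\pi:=\sum_b\alpha_b\pi^b\in\mathcal C$.
- **(P2)** $K\pi^b\ge\delta q$ coordinatewise.
- **(P3)** $K\sum_a\pi^b_a\,d_\delta(\hat\mu_a,\lambda_a)\ge1+3\delta$ for all $\lambda\in\Gamma_b$.

Its *cost* is $K\hat\mu^\top(\hat v-\bar\pi)$.

*Test $b$* plays $\pi^b$ for $L$ steps. It is *passed* if every arm $a$ is drawn at least $n_a=\lceil(1-\delta)K\tau\pi^b_a\rceil$ times and the mean of its first $n_a$ rewards is within $\delta$ of $\hat\mu_a$. A *seat* is a pair $(b,j)$ with $\alpha_b>0$ and $j\in[M]$.

> **Algorithm 1: Test-and-Repair** (stopped after step $T$)
>
> 1. Play $q$ for $\lceil\sqrt\tau\rceil$ steps. Let $\hat\mu$ be the empirical means (zero for unseen arms) and $\hat v$ a vertex optimal for $\hat\mu$. Choose a plan whose cost is within $\delta$ of the infimum. If no plan exists, take any $\alpha$ with mean $\hat v$, set all $\pi^b=q$, and count every test as failed.
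> 2. Draw a seat $(B,J)$, giving $(b,j)$ probability $\alpha_b/M$. Run test $B$.
> 3. For $\lceil\tau^3\rceil$ steps, play $\hat v$ if the test was passed and $q$ otherwise.
> 4. If the test failed and every arm was drawn at least $|V(\mathcal D)|ML+\lceil\tau^2\rceil$ times in Step 3, use disjoint sets of those rewards as follows.
>    - Simulate test $b$ once for every other seat $(b,j)$.
>    - Compute a vertex $w$ of $\mathcal C$ optimal for the means of $\lceil\tau^2\rceil$ rewards per arm.
>
>    Let $y_b$ be $\alpha_b$ times the fraction of the $M$ seats $(b,\cdot)$ that passed. Let $Y=\sum_by_b$ and
>    $$r=\frac{w-\sum_by_b\,b}{1-Y}.$$
> 5. In all remaining steps, play $r$ if it was computed and lies in $\mathcal D$. Otherwise play $B$.

**Overview.** A user whose test fails has reason to think that $\hat v$ is wrong. Other users with the same preferences may have passed by chance and committed to parts of $\hat v$. Step 4 simulates a cohort of such users and computes the feed $r$ that its failing members must receive to bring the cohort's average to $w$. Because the real user occupies a random seat of this cohort, fairness is exact. The correction is possible as long as few users passed and none of them committed to a feed outside $F(w)$. Only the second condition needs exploration of order $\log T$, and (P3) provides it.

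## 6 Proofs

Implicit constants in Sections 6.1–6.3 may depend on $\mathcal C$, $\mathcal D$, $q$ and the reward vectors under discussion. Let $\gamma(\lambda)$ be the smallest positive value of $\operatorname{gap}_\lambda$ on $V(\mathcal C)$. If $\|\lambda'-\lambda\|_\infty<\gamma(\lambda)/2$, then every vertex optimal for $\lambda'$ is optimal for $\lambda$.

### 6.1 Proof of Theorem 1

**Technical lemmas.**

**Lemma 1.** *(a) If $\lambda$ has a unique optimal vertex $w$, then $\|x-w\|_1\le2\operatorname{gap}_\lambda(x)/\gamma(\lambda)$ for all $x\in\mathcal C$.*

*(b) The non-generic points of $(0,1)^k$ lie on finitely many hyperplanes.*

*(c) For generic $\mu$, the points with a unique optimal vertex are dense in each $\Lambda_b$, and (2) is finite.*

*Proof.* (a) Write $x$ as a convex combination of vertices, with total weight $\beta$ on vertices other than $w$. Then $\operatorname{gap}_\lambda(x)\ge\beta\gamma(\lambda)$ and $\|x-w\|_1\le2\beta$.

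(b) Each $P_w$ is a full-dimensional polytope. Indeed, adding to $(\frac12,\dots,\frac12)$ a small vector that exposes $w$ gives an interior point. A coordinate projection maps the interior of $P_w$ onto the interior of its image. So genericity can fail only when $(\mu_a)_{a\in U}$ lies on the boundary of one of finitely many polytopes.

(c) Let $\lambda\in\Lambda_b\cap P_w$ with $b\notin F(w)$. Genericity gives an interior point of $P_w$ that agrees with $\mu$ on $S$. The open segment from $\lambda$ to this point lies in $\Lambda_b$ and in the interior of $P_w$, where $w$ is the unique optimum.

For finiteness, take any $\alpha$ with mean $v$. If $\alpha_b>0$ then $b\in F(v)$, so $\mu$ is outside the closed set $\Gamma_b$ and $I_b(q)>0$. Large multiples of $q$ are therefore feasible choices of $m^b$. ∎

Fix a consistent algorithm and a generic $\mu$. Using a fixed triangulation of $\mathcal D$, write $N/T=\sum_{b\in V(\mathcal D)}X_b\,b$ with random convex coefficients $X_b$. It suffices to consider sequences of horizons along which $R_T(\mu)=O(\log T)$. Along such a sequence, Lemma 1(a) gives
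$$\mathbb E_\mu N/T\to v,\qquad \sum_{a\notin S}\mathbb E_\mu N_a=O(\log T). \tag{3}$$

**Lemma 2.** *Let $W$ be a function of the run with $0\le W\le X_b$, and put $m_T=\mathbb E_\mu[WN]/\log T$. Suppose that along the sequence $\mathbb E_\mu W\to\omega$ and the coordinates of $m_T$ outside $S$ converge. Then for each $\varepsilon>0$ we have $I_b(m_T+\varepsilon q)\ge\omega$ for all large $T$.*

By (3), the convergence assumptions can always be arranged by passing to a subsequence.

*Proof.* We may assume $\omega>0$. Take $\lambda\in\Lambda_b$ with a unique optimal vertex $w$, so that $b\notin F(w)$. There is an affine function $\phi$ that is nonnegative on $\mathcal D$ and vanishes there exactly on $F(w)$. By Lemma 1(a) and consistency,
$$\phi(b)\,\mathbb E_\lambda X_b\le\phi(\mathbb E_\lambda N/T)=O(R_T(\lambda)/T).$$
Since $\phi(b)>0$, we get $\mathbb E_\lambda W\le T^{-1+o(1)}$.

Let $\mathcal L=\log(d\mathbb P_\mu/d\mathbb P_\lambda)$ be the log-likelihood ratio of the run. Jensen's inequality, applied under $\mathbb P_\mu$ reweighted by $W$, gives
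$$\mathbb E_\lambda W=\mathbb E_\mu[W\exp(-\mathcal L)]\ge\mathbb E_\mu W\cdot\exp\Big(-\frac{\mathbb E_\mu[W\mathcal L]}{\mathbb E_\mu W}\Big).$$
Thus $\mathbb E_\mu[W\mathcal L]\ge(\omega-o(1))\log T$.

Write $\mathcal L=\sum_aN_a\,d(\mu_a,\lambda_a)+Z$. Under $\mathbb P_\mu$, the term $Z$ is a sum of martingale differences. As $\lambda$ and $\mu$ agree on $S$, the $t$-th difference has conditional variance $O(\sum_{a\notin S}p^t_a)$. By (3), $|\mathbb E_\mu[WZ]|\le(\mathbb E_\mu Z^2)^{1/2}=O(\sqrt{\log T})$.

Let $m_\infty$ be the limit of $m_T$ outside $S$, extended by zero on $S$. We have shown that $\sum_a m_{\infty,a}\,d(\mu_a,\lambda_a)\ge\omega$. By Lemma 1(c) and continuity this extends to all $\lambda\in\Lambda_b$, so $I_b(m_\infty)\ge\omega$. Finally, $m_T+\varepsilon q\ge m_\infty$ for large $T$. ∎

**Proof of the theorem.** Assume that the lower limit is finite, and take a sequence of horizons attaining it. Pass to a subsequence on which Lemma 2 applies to $W=X_b$ for every $b$. Set
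$$\alpha_b=\lim\mathbb E_\mu X_b,\qquad m^b=\frac{\mathbb E_\mu[X_bN]}{\log T}+\varepsilon q .$$
Then $\sum_b\alpha_bb=v$ by (3), and $m^b\in\operatorname{cone}(\mathcal D)$. Also
$$\sum_bm^b=\frac{\mathbb E_\mu N}{\log T}+\varepsilon|V(\mathcal D)|\,q\ \in\ \operatorname{cone}(\mathcal C).$$
By Lemma 2, $(\alpha,m)$ is feasible in (2) for large $T$. Hence $c(\mu;\mathcal C,\mathcal D)\le R_T(\mu)/\log T+\varepsilon|V(\mathcal D)|$. Let $T\to\infty$ and then $\varepsilon\to0$. Only the time-averaged constraints were used. ∎

### 6.2 Proof of Theorem 2

**Notation for the proof.** Condition on Step 1. Generate in advance the arms that $q$ would produce in Step 3, and an independent infinite list of Step 3 rewards for each arm. Let $E$ be the event that these draws meet the sample requirement of Step 4. The simulated tests and $w$ are functions of the lists and of private randomness. They are therefore defined whether or not the algorithm computes them.

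Enter the outcome of the real test in seat $(B,J)$. Let $\Xi$ consist of the outcomes in all seats, the vertex $w$, and the indicator of $E$. Given $(B,J)$, these components are independent, and each seat $(b,j)$ has the law of test $b$. This joint law does not depend on $(B,J)$, so $\Xi$ is independent of $(B,J)$.

Say that *repair succeeds* if $E$ holds, $Y<1$ and $r\in\mathcal D$. This event is determined by $\Xi$. Let the *target* $z$ be $w$ if repair succeeds and $\hat v$ otherwise.

**Lemma 3.** *In Step 5, $\mathbb E[p^t\mid\text{Step 1},\Xi]=z$. The algorithm is $(\mathcal C,\mathcal D)$-fair.*

*Proof.* Given $\Xi$, seat $(b,j)$ still has probability $\alpha_b/M$. If repair succeeds, passing seats play their own vertex and failing seats play $r$. The average is $\sum_by_bb+(1-Y)r=w$. Otherwise every seat plays its own vertex, and the average is $\hat v$. Both points lie in $\mathcal C$.

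In Step 2 the conditional mean of $p^t$ is $\bar\pi\in\mathcal C$. In Steps 1 and 3, $p^t$ itself lies in $\mathcal C$. By convexity, $\mathbb E p^t\in\mathcal C$ for all $t$. Every distribution played lies in $\mathcal D$. ∎

**Lemma 4.** *For every $\lambda\in[0,1]^k$, $\ \mathbb P_\lambda(z\text{ is not optimal for }\lambda)=o(1/T)$.*

*Proof.* We may assume that some vertex is suboptimal. Write $\gamma=\gamma(\lambda)$. All estimates below are uniform in the outcome of Step 1. By the Chernoff and Hoeffding bounds, $E$ holds and $w$ is optimal except with probability $\exp(-\Omega(\tau^2))$.

If $\hat v$ is optimal, we are done. If there is no plan, then $Y=0$ and $r=w$, and we are also done. So suppose that there is a plan and that $\hat v$ is suboptimal. Then $\|\hat\mu-\lambda\|_\infty\ge\gamma/2$.

Passing a test requires $k$ independent sample means to fall in given intervals. Chernoff's bound therefore gives
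$$\mathbb P_\lambda(\text{test }b\text{ is passed})\le\exp\Big(-(1-\delta)K\tau\sum_a\pi^b_a\,d_\delta(\hat\mu_a,\lambda_a)\Big). \tag{4}$$

Each vertex $w$ of $\mathcal C$ lies in the relative interior of $F(w)$. So there is $\kappa\in(0,1)$, depending only on $\mathcal C$ and $\mathcal D$, such that
$$\frac{w-\beta x}{1-\beta}\in F(w)\qquad\text{for all }w\in V(\mathcal C),\ x\in F(w),\ \beta\in[0,\kappa]. \tag{5}$$

We use (4) twice. First, for large $T$, Pinsker's inequality gives $d_\delta(\hat\mu_a,\lambda_a)\ge\gamma^2/8$ for some $a$. By (P2), every test is passed with probability at most $\exp(-\Omega(\delta\tau))$. If $Y>\kappa$, then for some $b$ more than $\kappa M$ seats passed. Hence
$$\mathbb P_\lambda(Y>\kappa)\le|V(\mathcal D)|\,2^M\exp(-\Omega(\delta\tau M))=\exp(-\Omega(\tau^{15/8})).$$

Second, if $\lambda\in\Gamma_b$ and $\delta\le1/3$, then (P3) bounds (4) by $T^{-(1-\delta)(1+3\delta)}\le T^{-1-\delta}$. The probability that any seat of any such $b$ passes is at most $|V(\mathcal D)|MT^{-1-\delta}=o(1/T)$.

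Outside all these events, $\lambda\in P_w$, and every $b$ with $y_b>0$ has $\lambda\notin\Gamma_b$. Each such $b$ therefore lies in $F(w)$. Since $Y\le\kappa$, (5) gives $r\in F(w)\subseteq\mathcal D$. Repair succeeds and $z=w$ is optimal. ∎

**Lemma 5.** *Let $\mu$ be generic, $c=c(\mu;\mathcal C,\mathcal D)$ and $\varepsilon>0$. For all large $T$, if $\|\hat\mu-\mu\|_\infty\le\delta/2$, then $\hat v=v$, a plan exists, and the chosen plan satisfies*
$$K\operatorname{gap}_\mu(\bar\pi)\le(1+\varepsilon)(c+\varepsilon)+2\varepsilon .$$

*Proof.* We have $\hat v=v$ once $\delta<\gamma(\mu)$. Take $(\alpha,m)$ feasible in (2) with value at most $c+\varepsilon$. We may assume that $m^b=0$ whenever $\alpha_b=0$, by adding such vectors to one whose weight is positive. For $\alpha_b>0$ and integers $n$, define
$$x^{b,n}=(1+\varepsilon)\frac{m^b}{\alpha_b}+\varepsilon q+nv,\qquad \psi_n(\lambda)=\sum_ax^{b,n}_a\,d_{1/n}(\mu_a,\lambda_a).$$
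For large $n$ the functions $\psi_n:[0,1]^k\to[0,\infty]$ are continuous, and they increase with $n$.

Let $\lambda\in\Gamma_b$. If $\lambda$ has a coordinate in $\{0,1\}$ or differs from $\mu$ on $S$, then $\psi_n(\lambda)\to\infty$. Otherwise $\lambda\in\Lambda_b$, and $\lim_n\psi_n(\lambda)\ge1+\varepsilon$. So the increasing open sets $\{\psi_n>1+\varepsilon/2\}$ cover the compact set $\Gamma_b$, and one of them contains it. Fix an $n$ that works for all $b$.

For large $T$ we have $K\ge\|x^{b,n}\|_1$, and we set
$$\pi^b=\frac{x^{b,n}+(K-\|x^{b,n}\|_1)\,v}{K}\in\mathcal D .$$
Then $K\bar\pi$ equals $(1+\varepsilon)\sum_bm^b+\varepsilon q$ plus a nonnegative multiple of $v$. This proves (P1) and shows that $K\operatorname{gap}_\mu(\bar\pi)\le(1+\varepsilon)(c+\varepsilon)+\varepsilon$. Condition (P2) holds once $\delta\le\varepsilon$. Once $2\delta\le1/n$ we have $d_\delta(\hat\mu_a,\cdot)\ge d_{1/n}(\mu_a,\cdot)$, so (P3) holds if also $3\delta\le\varepsilon/2$.

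For any plan, the cost differs from $K\operatorname{gap}_\mu(\bar\pi)$ by at most $K\delta$. The chosen plan is thus worse than the one just built by at most $\delta+2K\delta$, which tends to zero. ∎

**Proof of the theorem.** Fairness is Lemma 3. By Lemmas 3 and 4, Step 5 contributes $o(1)$ to the regret at every $\mu$. The other steps last $O(\tau^3)$ rounds, so $R_T(\mu)=O(\log^3T)$.

Now let $\mu$ be generic. Step 1 contributes $O(\sqrt\tau)$. The event $\|\hat\mu-\mu\|_\infty\le\delta/2$ fails with probability $\exp(-\Omega(\tau^{1/4}))$, so its failure contributes $o(1)$ in Steps 2 and 3.

On this event, Lemma 5 bounds the contribution of Step 2 by $((1+\varepsilon)(c+\varepsilon)+2\varepsilon)\tau+1$. By (P2), each arm is drawn $\Omega(\delta\tau)$ times in expectation during the test. The test can fail only if some count is below $1-\delta$ times its mean, or some sample mean is more than $\delta/2$ from $\mu_a$. This has probability $\exp(-\Omega(\delta^3\tau))=\exp(-\Omega(\tau^{5/8}))$. A user who passes plays $v$ in Step 3, so that step contributes $o(1)$.

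Letting $\varepsilon\to0$ gives $\limsup R_T(\mu)/\log T\le c$. Theorem 1 gives the reverse inequality. ∎

### 6.3 Proof of Theorem 3

Here $\mathcal D=\Delta$, so vertices are arms and $X_a=N_a/T$. Moving mass between twins preserves membership in $\operatorname{cone}(\mathcal C)$. Let $e\in S$ have a twin $f$. Since $v$ is the unique optimum, $\mu_f<\mu_e$, and therefore $f\notin S$.

The next lemma says that exploration which certifies two arms contains a definite amount that is unnecessary for the first.

**Lemma 6.** *Let $b\ne e$ be arms in $S$, and let $f$ be a twin of $e$. There is $\sigma>0$ with the following property. If $m\ge0$, $\omega\ge0$ and $\min\{I_b(m),I_e(m)\}\ge\omega$, then $m_f\ge\sigma\omega$, and the vector $m'$ obtained by subtracting $\sigma\omega$ from $m_f$ satisfies $I_b(m')\ge\omega$.*

*Proof.* Let $d_0=d(\mu_f,\mu_e)$. Raising coordinate $f$ of $\mu$ to $\mu_e$ gives a point of $\Lambda_e$, because any mass on $e$ can then be moved to $f$ without loss. Hence $m_f\ge\omega/d_0$.

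We need the following observation.

> (∗) If $\lambda\in\Gamma_b$ and $\lambda_f\le\lambda_e=\mu_e$, then resetting $\lambda_f$ to $\mu_f$ gives another point of $\Gamma_b$.

To see this, take a maximizer for $\lambda$ that omits $b$, and move its mass from $f$ to $e$. It remains a maximizer and still omits $b$. Both before and after the reset, the maximum is attained on $\{p\in\mathcal C:p_f=0\}$, where the two objectives agree. So it is also a maximizer after the reset.

For $U\subseteq[k]\setminus(S\cup\{f\})$ define the compact set
$$A_U=\{\lambda\in[0,1]^k:\ \lambda_f=\mu_e,\ \lambda_a=\mu_a\text{ for }a\notin U\cup\{f\}\}.$$
Choose $\eta\in(0,1-\mu_e)$ smaller than the $\ell_\infty$ distance between $A_U$ and $\Gamma_b$ for every $U$ for which they are disjoint. If $A_U$ meets $\Gamma_b$, then (∗) and genericity give a point $\lambda^U\in\Lambda_b$ that agrees with $\mu$ outside $U$. Fix these finitely many points, and let $H\ge1$ bound all the numbers $d(\mu_a,\lambda^U_a)$. Put $d_1=d(\mu_f,\mu_e+\eta)>d_0$ and
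$$\sigma=\min\Big\{\frac1{d_0}-\frac1{d_1},\ \frac{2\eta^2}{Hd_0}\Big\}.$$
Then $m'_f\ge\omega(1/d_0-\sigma)\ge\omega/d_1\ge0$. We check that $\sum_am'_a\,d(\mu_a,\lambda_a)\ge\omega$ for each $\lambda\in\Lambda_b$.

*Case $\lambda_f\le\mu_e$.* By (∗) and $I_b(m)\ge\omega$, the terms with $a\ne f$ already sum to at least $\omega$.

*Case $\lambda_f\ge\mu_e+\eta$.* The term $a=f$ is at least $m'_fd_1\ge\omega$.

*Case $\mu_e<\lambda_f<\mu_e+\eta$.* Let $U=\{a\ne f:|\lambda_a-\mu_a|\ge\eta\}$. Then $\lambda$ is within $\eta$ of $A_U$, so $A_U$ meets $\Gamma_b$. Evaluating $I_b(m)\ge\omega$ at $\lambda^U$ gives $\sum_{a\in U}m_a\ge\omega/H$. By Pinsker's inequality, the terms with $a\in U$ sum to at least $2\eta^2\omega/H\ge\sigma d_0\omega$. The term $a=f$ is at least $m'_fd_0\ge\omega-\sigma d_0\omega$. ∎

**Proof of the theorem.** If $|S|=1$, then $\operatorname{Div}_T\to0$ by consistency and Theorem 1 suffices. Otherwise fix a twin $f(e)$ of each $e\in S$. Let $\sigma$ be the least of the constants from Lemma 6, and let
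$$\theta=\sigma\min_{e\in S}(\mu_e-\mu_{f(e)}).$$

Take a sequence of horizons attaining the lower limit of $R_T(\mu)/\log T-\theta\operatorname{Div}_T(\mu)$, which we may assume is finite. Pass to a subsequence on which Lemma 2 applies to $W=X_bX_e$ for all ordered pairs of arms $(b,e)$. Set
$$\omega_{be}=\lim\mathbb E_\mu[X_bX_e],\qquad m^{be}=\frac{\mathbb E_\mu[X_bX_eN]}{\log T}+\varepsilon q .$$
By (3), $\sum_e\omega_{be}=v_b$, so $\omega_{be}=0$ unless $b,e\in S$. Also $\operatorname{Div}_T\to\sum_{b\ne e}\omega_{be}$. Since $X_bX_e$ is at most both $X_b$ and $X_e$, Lemma 2 gives, for large $T$,
$$I_b(m^{be})\ge\omega_{be}\quad\text{and}\quad I_e(m^{be})\ge\omega_{be}.$$

For each pair $b\ne e$ in $S$, move mass $\sigma\omega_{be}$ from coordinate $f(e)$ to coordinate $e$ of $m^{be}$. By Lemma 6, the vector stays nonnegative and $I_b(m^{be})\ge\omega_{be}$ still holds. Let $m^b=\sum_em^{be}$ after these moves. Superadditivity gives $I_b(m^b)\ge v_b$.

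The sum $\sum_bm^b$ arises from $\mathbb E_\mu N/\log T+k^2\varepsilon q$ by moves between twins, so it lies in $\operatorname{cone}(\mathcal C)$. Thus $\alpha=v$ and $(m^b)$ are feasible in (2). Each move lowers the gap by at least $\theta\omega_{be}$, and so
$$c(\mu;\mathcal C,\Delta)\le\frac{R_T(\mu)}{\log T}+k^2\varepsilon-\theta\sum_{b\ne e}\omega_{be}.$$
Let $T\to\infty$ and then $\varepsilon\to0$. ∎

### 6.4 Disjoint Groups: Proof of Theorem 4

**Parts (a) and (b).** Here $S=\{a_1,\dots,a_g\}$. Only vertices $b$ of $F(v)$ can have $\alpha_b>0$, and they are supported on $S$. For such $b$, let $A_b=\{i:b_{a_i}>0\}$. We claim that a point $\lambda\in(0,1)^k$ agreeing with $\mu$ on $S$ belongs to $\Lambda_b$ exactly when
$$\lambda_a\ge\mu_{a_i}\quad\text{for some }i\in A_b\text{ and }a\in G_i\setminus\{a_i\}. \tag{6}$$

If (6) holds, some optimal vertex $w$ omits $a_i$. So does every point of $F(w)$, and hence $b\notin F(w)$.

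Suppose that (6) fails. In (a), $A_b=[g]$, so $v$ remains the unique optimum and $\lambda\notin\Gamma_b$. In (b), every optimal vertex $w$ has $w_{a_i}\ge\ell_i>0$ for $i\in A_b$. Moreover, $F(w)$ consists of all points of $\mathcal D_s$ supported within the support of $w$, because either $\mathcal D_s=\Delta$ or no cap is tight at $w$. So $b\in F(w)$, which proves the claim.

Thus $I_b(m^b)\ge\alpha_b$ means that $m^b_a\ge\alpha_b/d(\mu_a,\mu_{a_i})$ for all $i\in A_b$ and $a\in G_i\setminus\{a_i\}$. For $m\in\operatorname{cone}(\mathcal C)$, moving each group's mass to its best arm shows that
$$\operatorname{gap}_\mu(m)\ge\sum_i\sum_{a\in G_i}m_a(\mu_{a_i}-\mu_a).$$
All these inequalities are tight if each $m^b$ is obtained from a large multiple of $v$ by moving just the required mass from $a_i$ to $a$. Therefore
$$c(\mu;\mathcal C,\mathcal D)=\min_{\alpha:\ \sum_b\alpha_bb=v}\ \sum_ic_i\,\alpha\{b:i\in A_b\}.$$

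In (a), every probability in this sum is $1$. In (b), the caps give $\alpha\{b:i\in A_b\}\ge s\,v(G_i)$. The vector $(s\,v(G_i))_i$ lies in $[0,1]^g$ and sums to $s$, so it is a convex combination of indicators of $s$-element sets. The corresponding uniform distributions on $s$ of the arms $a_i$ are vertices of $\mathcal D_s$, and they give equality for every $i$.

**Part (c).** For the upper bound, choose $s$ groups uniformly at random at the start. At each step pick one of them uniformly, and use that group's own copy of Tsallis-INF. This algorithm has regret $O(\sqrt{hn})$ on $h$ arms after $n$ steps, for every $n$ [15]. The resulting policy is $(\mathcal C,\mathcal D_s)$-fair, and by Jensen's inequality its regret is $O(s\sqrt{hT/s})=O(\sqrt{shT})$.

For the lower bound, let $\varepsilon=\frac1{20}\sqrt{sh/T}\le\frac1{20}$. Independently in each group, give one uniformly random arm mean $\frac12+\varepsilon$. Give all other arms mean $\frac12$.

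Fix $i$ and the special arms of the other groups. Let $\mathbb P_a$ be the law of the run when $a\in G_i$ is special, and let $\mathbb P_0$ be its law when no arm of $G_i$ is. Then $\operatorname{KL}(\mathbb P_0,\mathbb P_a)\le4\varepsilon^2\,\mathbb E_0N_a$. The individual cap gives $W=sN_a/T\in[0,1]$. By the triangle inequality in $L^2$ and the bound $\int(\sqrt{d\mathbb P_0}-\sqrt{d\mathbb P_a})^2\le\operatorname{KL}(\mathbb P_0,\mathbb P_a)$,
$$\sqrt{\mathbb E_aW}\le\sqrt{\mathbb E_0W}+2\varepsilon\sqrt{\mathbb E_0N_a}.$$
Equivalently, $\mathbb E_aN_a\le(1+\sqrt h/10)^2\,\mathbb E_0N_a$. The population constraint gives $\sum_{a\in G_i}\mathbb E_0N_a=T/g$, so
$$\frac1h\sum_{a\in G_i}\mathbb E_aN_a\le\Big(\frac1{\sqrt h}+\frac1{10}\Big)^2\frac Tg\le\frac{2T}{3g}.$$
Summing over groups, the average regret is at least $\varepsilon T/3=\sqrt{shT}/60$. ∎

## 7 Conclusion

We determined the optimal logarithmic regret under any combination of polyhedral population and individual constraints. The result supports the choice in [5] to constrain the distribution after every history. Checking the same bounds only on the population can make learning cheaper, and when items have twins, the full saving is available only to algorithms that reduce each feed to a single item.

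Apart from Theorem 4(c), our optimality results are asymptotic and concern generic reward vectors. Algorithm 1 needs the horizon and may enumerate vertices, and its parameters are not tuned for practical values of $T$. We leave open whether bounded regret is achievable wherever (2) vanishes, and what the minimax regret is for general overlapping groups.
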